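# Convergence Bounds from Regular Rankings for Array Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liveness of an index-bounded array system can be proved by abstracting it to a string rewriting system and exhibiting a *regular ranking*: a strict partial order on words of equal length that is recognized by a finite automaton and contains every step. The length $H(n)$ of the longest chain on words of length at most $n$ then bounds the convergence time. We study what the automaton reveals about this bound. We prove that $H(n)$ is either polynomially bounded or at least $2^{\Omega(n^\varepsilon)}$ for some $\varepsilon>0$, and we give an algorithm that decides which case holds and computes a valid exponent. Consequently, polynomial-time termination is decidable for length-preserving regular systems that are given with a regular reachability relation. The optimal exponent, however, is not computable. The reals $\beta\ge0$ for which some regular ranking has $H(n)=n^{\beta+o(1)}$ are exactly the nonnegative limits of computable sequences of rationals, and it is undecidable whether $H$ is bounded.

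## 1 Introduction

Array systems model programs over arrays and protocols run by arbitrarily many processes. Hong and Lin [HL24] verify them by abstraction. Indexed predicates replace the unbounded data in each cell by finitely many bits, and the resulting string rewriting system is handed to a regular model checker [BJNT00]. One way to prove liveness is then to synthesize a well-founded order that is recognized by a finite automaton and contains every step taken before the goal is reached [LR16]. When the index variables are bounded by the system parameters, the order need only compare words of equal length. We call such an order a *regular ranking*.

A proof of this kind says that the goal is reached eventually. For a sorting routine or a self-stabilizing protocol, one also wants to know how soon. The proof contains an answer, since no execution on arrays of size $n$ outlasts the longest chain of the ranking. The length $H(n)$ of this chain is hard to extract, for two reasons: (1) a chain is a list of words whose number and length are both unbounded, so it lies outside the decidable first-order theory of regular relations, and (2) the order is partial, so counting words does not measure chains.

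For abstractions of integer programs, the corresponding question is well understood [CDZ14, Zul20]. For regular relations, the known algorithms concern qualitative properties, such as the existence of an infinite run [TL08, BGLZ22, EK25].

*Contributions.* We prove two complementary results about a given regular ranking.

- **Polynomial convergence is decidable** (Theorem 5.3). An algorithm returns either an integer $d$ with $H(n)=O(n^d)$ or a rational $\varepsilon>0$ with $H(n)\ge2^{\Omega(n^\varepsilon)}$. Thus growth such as $n^{\log n}$ never occurs. No single $\varepsilon$ works for all rankings.
- **The polynomial degrees are exactly the nonnegative limit-computable reals** (Theorem 6.5). For every fixed $d\ge1$, it is undecidable whether $H$ is bounded or $\Omega(n^d)$, even given that one of the two holds (Theorem 6.6). In particular, the ordinal height of an automatic well-founded partial order is not computable.

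**Table 1.** Running times in three classes of abstractions. In the first two columns, $n$ bounds the values or the initial values of the variables.

| | Size-change abstraction [CDZ14] | Strongly connected VASS [Zul20] | Regular rankings |
|---|---|---|---|
| Polynomial bound | whenever terminating | decidable | decidable |
| Growth otherwise | – | $2^{\Omega(n)}$ | $2^{\Omega(n^\varepsilon)}$ |
| Degrees | rational | integer | limit-computable |
| Degree computable | yes | yes | no |

Both proofs write the words of a chain below one another and read the resulting table column by column. Transitivity lets us describe each column by boundedly many partitions of the rows into intervals. If the chain is longer than a suitable polynomial, we compare the sizes of these intervals at many scales and splice the rows into a new chain, indexed by $\{0,1\}^N$, in which each column depends on boundedly many coordinates (Section 4). Such chains can be shortened, and their existence for all $N$ is a decidable flow problem (Section 5).

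In the other direction, we let the columns be the configurations of a machine. Transitivity then amounts to letting an adversary rewrite segments of the tape between steps. We design a machine that the adversary cannot speed up (Section 6).

## 2 An illustrative example

In the selection sort program of [HL24], each step after initialization either decreases the pointer *high*, or keeps it and increases the pointer *low*. With the pointers written in unary, this is a regular ranking with $H(n)=\Theta(n^2)$.

Rankings are not limited to nested loops. View binary words as sets of positions, and let $x\prec y$ if $y\subsetneq x$ and an element of $x\setminus y$ lies between any two elements of $y$. This is the progress argument for elections in which no two neighbours survive a round. It has $H(n)=\Theta(\log n)$.

Growth between polynomial and exponential also occurs. Given a ranking, consider words $d_1w_1\cdots d_mw_m$, where the $d_j$ are fresh binary digits. Put one word below another if their digits occupy the same positions, the number $d_1\cdots d_m$ increases, and *every* block $w_j$ increases in the given ranking. If the given ranking needs words of length $\ell$ for a chain of $h$ steps, the new one needs length $\lceil\log_2(h+1)\rceil(\ell+1)$. Starting from a binary counter and iterating, we obtain $H(n)=2^{\Theta(n^{1/k})}$ for every $k\ge1$.

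## 3 Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$, and $x[t]$ for the $t$-th letter of a word $x$. The cube $\{0,1\}^N$ is ordered lexicographically. An equivalence on a linear order is *convex* if its classes are intervals.

**Regular rankings.** All relations on words in this paper relate words of equal length. Such a relation is *regular* if it is a regular language over $\Sigma\times\Sigma$. Regular relations are effectively closed under first-order definitions. A *regular ranking* is a regular relation $\prec$ that is transitive and irreflexive.

A *chain of length $h$* is a sequence $x_0\prec\dots\prec x_h$. The *height* $H(n)$ is the greatest length of a chain on words of length at most $n$. We write $\mathrm{len}(h)$ for the least word length that admits a chain of length $h$, or $\infty$ if there is none. Thus $H(n)\ge h$ if and only if $\mathrm{len}(h)\le n$.

The *$k$-th power* of a ranking compares $k$-tuples of words of equal length lexicographically. It is a regular ranking over $\Sigma^k$ of height $(H(n)+1)^k-1$.

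**Array systems.** We need only one fact from [HL24]. Given indexed predicates, an abstractable index-bounded array system is simulated by a regular relation, in which a state with largest parameter $n$ is represented by a word of length $n$. A regular ranking that contains all abstract steps taken before the goal therefore bounds the number of such concrete steps by $H(n)$.

**Classical results.** We use the following four theorems.

1. [Sim90] Given a morphism into a finite monoid $\mathcal M$, every nonempty word has a factorization tree of height at most $9|\mathcal M|$. Its leaves are the letters, and the children of any node with more than two children all have the same idempotent value.
2. [Has82] Given a nondeterministic automaton with nonnegative integer weights, it is decidable whether the least weight of an accepting run is bounded over all accepted words.
3. [Sho59, Ho99] A real is *limit-computable*, meaning the limit of a computable sequence of rationals, if and only if it is computable with an oracle for the halting problem.
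4. [LTV98, CDG01] In the reversible pebble game (Section 6.2), a play from the empty line that never has more than $k$ pebbles never pebbles a position beyond $2^k-1$.

## 4 Simple chains

Fix a regular ranking $\prec$ and a complete deterministic automaton $(Q,q_0,\delta,\mathit{Acc})$ for it. In this section we show that a sufficiently long chain can be rearranged into one with a short description.

### 4.1 The Columns of a Chain

Consider a chain of $h$ words of length $n\ge1$. We identify its words, in order, with the *points* $1,\dots,h$, and we call $0,\dots,n$ *times*.

**Lemma 4.1.** *One can compute $L_0,D_0\ge1$ such that every such chain has the following structure. For each time $t$ there are sets $S_t(x,y)\subseteq Q$ for points $x<y$, a labelling $\lambda_t$ of the points with at most $L_0$ values, and $D_0$ convex equivalences on the points, such that:*

1. *$S_0(x,y)=\{q_0\}$, $S_n(x,y)=\mathit{Acc}$, and $\delta(S_{t-1}(x,y),(x[t],y[t]))\subseteq S_t(x,y)$ for $t\ge1$;*
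2. *$\lambda_t(x)$ determines $x[t]$ for $t\ge1$, and $S_t(x,y)$ is determined by $\lambda_t(x)$, $\lambda_t(y)$ and the set of equivalences of time $t$ that relate $x$ to $y$;*
3. *the equivalences of times $0$ and $n$ are total.*

*Proof.* Let $R_q$ be the relation accepted from state $q$, and let $R_{\mathrm{id}}$ be the identity relation. For $x<y$, let $x=z_0<\dots<z_m=y$ be consecutive points. Let $r_j$ be the state reached on the first $t$ letters of $(z_{j-1},z_j)$. Put $p\in S_t(x,y)$ if there are $p_0=\mathrm{id}$ and $p_1,\dots,p_m\in Q$ with $p_m=p$ and
$$R_{p_{j-1}}\,;R_{r_j}\subseteq R_{p_j}\qquad(1\le j\le m),$$
where the semicolon denotes composition from left to right.

By transitivity, $q_0\in S_0(x,y)$. At time $n$, every $R_{r_j}$ contains the pair of empty words, so $S_n(x,y)\subseteq\mathit{Acc}$. If $(p_j)$ is a witness at time $t-1$, then the states $\delta(p_j,(z_0[t],z_j[t]))$ for $j\ge1$ form a witness at time $t$. To check the $j$-th inclusion, prepend $z_0[t],z_{j-1}[t],z_j[t]$ to the three words involved. Shrinking $S_0$ to $\{q_0\}$ and enlarging $S_n$ to $\mathit{Acc}$ gives (1) and permits (3).

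Now let $0<t<n$. Each state $r$ defines the relation $\{(p,p'):R_p;R_r\subseteq R_{p'}\}$, where $p\in Q\cup\{\mathrm{id}\}$ and $p'\in Q$. Attach to each point the relation defined by the state of that point and its successor, and attach any relation to the last point. Then $S_t(x,y)$ is determined by the product over $x,\dots,y-1$ in a finite monoid of relations.

Take a factorization tree of bounded height for this sequence. Label each point with its letter and, for each of its ancestors, with the ancestor's value, the value of its part before the point, and the value of the remaining part. For each depth, use three equivalences:

- the ancestors at this depth are equal;
- they are equal, or are siblings numbered $2i-1$ and $2i$ for some $i$;
- they are equal, or are siblings numbered $2i$ and $2i+1$ for some $i$.

A point with no ancestor at that depth forms its own class. These equivalences are convex. They determine the lowest common ancestor's depth, and whether $x$ and $y$ lie in adjacent children of it. The product over the children in between is the identity in the adjacent case, and the ancestor's idempotent value otherwise. The labels supply the two remaining factors. ∎

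### 4.2 Juntas and Routes

**Definition 4.2 (Junta).** Let $f$ be a function on $\{0,1\}^N$, and $g$ a function on pairs $b<b'$ in this cube. They form a *$c$-junta* if there is a set $\Lambda$ of at most $c$ coordinates such that $f(b)$ depends only on $b|_\Lambda$, and $g(b,b')$ depends only on $b|_\Lambda$, $b'|_\Lambda$ and how the first coordinate at which $b,b'$ differ compares with each element of $\Lambda$.

Put
$$c_0=0,\qquad c_D=c_{D-1}+2^{c_{D-1}}(2c_{D-1}+1),\qquad c=c_{D_0}.$$

**Definition 4.3 (Simple chain).** A *simple chain of dimension $N$* consists of words $x_b$, for $b\in\{0,1\}^N$, of a common length $n\ge1$, and sets $S_t(b,b')\subseteq Q$ for $b<b'$. We require $S_0=\{q_0\}$ and $S_n=\mathit{Acc}$. For $1\le t\le n$ we require
$$\delta\big(S_{t-1}(b,b'),(x_b[t],x_{b'}[t])\big)\subseteq S_t(b,b'),\tag{1}$$
and that the *column* consisting of $b\mapsto x_b[t]$ and $S_t$ is a $c$-junta.

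In a simple chain, $b<b'$ implies $x_b\prec x_{b'}$. We build simple chains by copying each column from a possibly different set of rows of a given chain.

The *pattern* at time $t$ of a strictly increasing map $\varphi:\{0,1\}^N\to[h]$ consists of two functions. One gives the label $\lambda_t(\varphi(b))$. The other gives the equivalences of time $t$ that relate $\varphi(b)$ to $\varphi(b')$.

A *route* over $[s,t]$ is a sequence $\varphi_{s+1},\dots,\varphi_t$ of such maps in which $\varphi_\theta$ and $\varphi_{\theta+1}$ have the same pattern at time $\theta$. A route thus has one pattern at each time in $[s,t]$, that of $\varphi_{s+1}$ being used at time $s$. Routes that agree at a common endpoint can be concatenated.

### 4.3 Scales

Assume that $h=M^J$ for integers $M\ge2$ and $J\ge1$. A *range* is an interval $I=[p,q]$ of $\{0,\dots,J-1\}$. A set of points is *$I$-spaced* if any two of its elements are at distance between $M^p$ and $M^q$.

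For an equivalence $E$, let $\sigma(x,E)=\lfloor\log_M|[x]_E|\rfloor$. We call $E$ a *front of $x$ in $I$* if $\sigma(x,E)\in I$.

A point $x$ is *typical* if, for every equivalence $E$ of every time and every $0\le j<J$,
$$|[x]_E|\ge M^{j+1}\quad\text{implies}\quad[x-M^j,\,x+M^j]\subseteq[x]_E.$$
For fixed $E$ and $j$, at most $h/M^{j+1}$ classes are this large, and each has at most $2M^j$ offending points. So at most $2(n+1)D_0J\,h/M$ points are atypical.

**Lemma 4.4.**

1. *Let $x$ be a typical point of an $I$-spaced set $Z$. If $\sigma(x,E)>\max I$, then $E$ is total on $Z$. If $\sigma(x,E)<\min I$, then $E$ relates $x$ to no other point of $Z$.*
2. *Let $y'-y\ge M^p$ with $p\ge2$. Let $Z,Z'$ be sets of typical points with minima $y,y'$ and diameters at most $M^{p-2}$. For all $z\in Z$ and $z'\in Z'$, we have $z'-z\ge M^{p-1}$, and $zEz'$ holds if and only if $yEy'$ does.*
3. *Let $I$ have at least two elements, and let $m\ge1$. In any set $Z$, all but at most $mh/M$ points are the minimum of an $I$-spaced $m$-element subset of $Z$.*

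*Proof.* Part (1) follows from typicality and convexity.

For (2), we have $z'-z\ge M^p-M^{p-2}\ge M^{p-1}$. A class that meets both sets therefore has at least $M^{p-1}$ points. By typicality it contains both sets.

For (3), let $p=\min I$ and cut $[h]$ into blocks of length $M^{p+1}$. In each block, pick failing points greedily from the left at distances at least $M^p$. Fewer than $m$ are picked, since otherwise the first would not fail. So the block contains at most $mM^p$ failing points. ∎

If $x$ has no front in $I$ at time $t$, its *uniform pattern* $U_t(x,I)$ is defined as follows. Every element of the cube has label $\lambda_t(x)$. An equivalence $E$ is total if $\sigma(x,E)>\max I$, and is equality otherwise.

We say that $x$ is *$D$-shallow in $I$ over $[s,t]$* if it has at most $D$ fronts in $I$ at each time in $[s,t]$, and none at $s$ or $t$.

### 4.4 Extraction of Simple Chains

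The next lemma is the core of the argument. It holds for arbitrary labellings, and its proof changes the labels.

**Lemma 4.5.** *For all $D,N,L$ one can compute $\rho,\kappa\ge1$, independent of $n,M,J$, with the following property. Let the labellings take at most $L$ values, let $I$ be a range with at least $\rho$ elements, and let $s<t$. Let $Y$ be a set of typical points that are $D$-shallow in $I$ over $[s,t]$. Then all but at most $(n+1)^\kappa h/M$ points $x\in Y$ have a route of dimension $N$ from $U_s(x,I)$ to $U_t(x,I)$ such that:*

- *each map sends $0^N$ to $x$, and its image is an $I$-spaced subset of $Y$;*
- *each pattern is a $c_D$-junta.*

*Proof.* The case $N=0$ is trivial, so let $N\ge1$. We use induction on $D$.

Let $D=0$. For each $\theta\in(s,t]$, partition $Y$ according to the labels at times $\theta-1$ and $\theta$. Apply Lemma 4.4(3) with $m=2^N$ to each part. This excludes at most $nL^22^Nh/M$ points. For any other $x$, let $\varphi_\theta$ enumerate the set obtained. No point of this set has a front in $I$. By Lemma 4.4(1), its patterns at the two times are therefore $U_{\theta-1}(x,I)$ and $U_\theta(x,I)$. These are $0$-juntas.

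Let $D\ge1$, and put $K=2N+3$. Let $L'\ge L$ bound the number of patterns of dimension at most $N$. Let $\rho'\ge2$ and $\kappa'$ work for $D-1$, for $L'$, and for all dimensions at most $N$. Choose $\rho$ so large that $I$ contains ranges $I_1,\dots,I_K$ of $\rho'$ elements each, with
$$\max I_1<\max I,\qquad\min I_\ell\ge\max I_{\ell+1}+3.$$

For $x\in Y$, call a time in $[s,t]$ *$p$-critical* if $x$ then has $D$ fronts in $I_p$. At such a time $x$ has no other front in $I$. The *cut times* of $x$ are $s$, $t$ and its critical times.

For a cut time $\tau$ and $0\le i\le N$, define a pattern $\pi_\tau(i)$. All its labels are $\lambda_\tau(x)$. An equivalence $E$ is total if $\sigma(x,E)>\max I$, and is equality if $\sigma(x,E)<\min I$. A front in $I$ relates $b$ and $b'$ exactly when they agree on the first $i$ coordinates.

Put $A_\tau=\pi_\tau(N)$ and $B_\tau=\pi_\tau(0)$. For $\tau\in\{s,t\}$, both equal $U_\tau(x,I)$, and so does every $U_\tau(x,I_\ell)$. For a $p$-critical $\tau$,
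$$U_\tau(x,I_\ell)=A_\tau\ \text{ if }\ell<p,\qquad U_\tau(x,I_\ell)=B_\tau\ \text{ if }\ell>p.$$

We construct two kinds of routes and then concatenate them.

*Step 1: lanes.* For every $\ell$ and all $\tau<\tau'$ in $[s,t]$, apply the induction hypothesis to the points of $Y$ that are $(D-1)$-shallow in $I_\ell$ over $[\tau,\tau']$. Discard the exceptional points. Every remaining $x$ has the following property.

> **(Lane $\ell$)** If $\tau<\tau'$ are cut times and no time in $[\tau,\tau']$ is $\ell$-critical, there is a route from $U_\tau(x,I_\ell)$ to $U_{\tau'}(x,I_\ell)$.

*Step 2: transfers.* Carry out the following for all $\tau<\tau'$ in $[s,t]$, all $1<\ell<K$ and all $0\le i<N$. Start with the points of $Y$ that are $(D-1)$-shallow over $[\tau,\tau']$ in both $I_1$ and $I_K$, and discard the exceptional points at each stage.

(a) Use the induction hypothesis in $I_K$ to give each point $y$ a route $\alpha^y$ of dimension $N-i-1$.

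(b) Partition the points according to the first and last patterns of $\alpha^y$. Use Lemma 4.4(3) to give each $y$ a partner $y'>y$ in its part such that $\{y,y'\}$ is $I_\ell$-spaced. Define
$$\psi^y_\theta(0b)=\alpha^y_\theta(b),\qquad\psi^y_\theta(1b)=\alpha^{y'}_\theta(b).$$
By Lemma 4.4(2), these maps are increasing, and an equivalence relates their two halves exactly when it relates $y$ to $y'$. So $\psi^y$ is a route. Its patterns are $(2c_{D-1}+1)$-juntas, with witnessing sets that include the first coordinate.

(c) Relabel each $y$ at each time with the pattern of $\psi^y$ at that time. There are at most $L'$ new labels. Use the induction hypothesis in $I_1$, with these labels and the points remaining after (b), to give each $x$ a route $\varphi$ of dimension $i$. Define
$$\Phi_\theta(ab)=\psi_\theta^{\varphi_\theta(a)}(b)\qquad(a\in\{0,1\}^i,\ b\in\{0,1\}^{N-i}).$$

The images of the maps $\psi^y_\theta$ have diameter at most $M^{\max I_\ell+1}$. Lemma 4.4(2) and the choice of ranges show that $\Phi_\theta$ is increasing and has an $I$-spaced image.

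At time $\theta-1$ or $\theta$, the pattern of $\Phi_\theta$ is determined by that of $\varphi_\theta$. Within the block with prefix $a$, it is the new label of $\varphi_\theta(a)$. Between blocks $a$ and $a'$, the equivalences behave as they do between $\varphi_\theta(a)$ and $\varphi_\theta(a')$. Hence $\Phi$ is a route for the original labels.

Each pattern of $\varphi$ uses at most $2^{c_{D-1}}$ new labels, and each label is a $(2c_{D-1}+1)$-junta. Take the union of their witnessing sets and that of the pattern of $\varphi$. This union contains coordinate $i+1$, which separates the two cases above. It therefore shows that the pattern of $\Phi$ is a $c_D$-junta.

Now suppose that $x$ was not discarded, that $\tau$ is $p$-critical and $\tau'$ is $p'$-critical for $x$, and that $\ell$ lies strictly between $p$ and $p'$. Suppose also that no time in $[\tau,\tau']$ is $1$-critical or $K$-critical. Then $x$ has received a route $\Phi$.

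At time $\tau$ the pattern of $\varphi$ is uniform, so every block has the pattern of $\psi^x$. Both halves of that pattern are $U_\tau(x,I_K)$. By Lemma 4.4(1), an equivalence that is not a front in $I$ is total or equality, as prescribed by $\pi_\tau$. A front in $I_p$ is total on each half and separates different blocks. It relates the two halves of a block exactly when $p<\ell$. The same reasoning applies at $\tau'$. Under these suppositions we obtain:

> **(Transfer)** There is a route from $\pi_\tau(i+1)$ to $\pi_{\tau'}(i)$ if $p>p'$, and from $\pi_\tau(i)$ to $\pi_{\tau'}(i+1)$ if $p<p'$.

The two steps involve at most $K(N+1)(n+1)^2$ choices of parameters. Each choice discards at most $2\big((n+1)^{\kappa'}+L'^2\big)h/M$ points. Since $n+1\ge2$, this gives a computable $\kappa$. All routes constructed satisfy the two listed requirements of the lemma.

*Step 3: assembly.* Fix a point $x$ that was never discarded, and call a time *extreme* if it is $1$-critical or $K$-critical. We construct a route that passes through $A_\tau$ at every $K$-critical time and through $B_\tau$ at every $1$-critical time.

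Lane $1$ carries $A$ to $A$ as long as no $1$-critical time is met. Lane $K$ carries $B$ to $B$ as long as no $K$-critical time is met. This handles the stretch before the first extreme time, the stretch after the last, and the stretches between consecutive extreme times of the same kind. It also handles the case with no extreme time.

It remains to connect consecutive extreme times $\tau<\tau'$ of different kinds. Suppose that $\tau$ is $K$-critical and $\tau'$ is $1$-critical; the other case is symmetric. Follow the index $p$ along the critical times from $\tau$ to $\tau'$.

- If the index drops by at least two between consecutive critical times $\theta<\theta'$, then a lane with a skipped index leads from $A_\theta$ to $B_{\theta'}$.
- Otherwise it first takes the $N+1$ values $K-1,K-3,\dots,2$ in this order, at times $\theta=\theta_0<\dots<\theta_N=\theta'$ strictly between $\tau$ and $\tau'$. Then $N$ transfers lead from $\pi_\theta(N)=A_\theta$ to $\pi_{\theta'}(0)=B_{\theta'}$.

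In either case, lane $1$ leads from $A_\tau$ to $A_\theta$ if $\tau<\theta$, and lane $K$ leads from $B_{\theta'}$ to $B_{\tau'}$ if $\theta'<\tau'$. ∎

**Proposition 4.6.** *If there is no simple chain of dimension $N$, then $H(n)=O(n^d)$ for a number $d$ computable from $N$ and the automaton.*

*Proof.* Take $\rho,\kappa$ from Lemma 4.5 for $D_0,N,L_0$. Put $J=\rho$, $I=[0,J-1]$ and
$$M=(n+1)^\kappa+2(n+1)D_0J+1.$$
Suppose that there is a chain of $h=M^J$ words of length $n$. Equip it as in Lemma 4.1. By part (3) of that lemma, every point is $D_0$-shallow in $I$ over $[0,n]$. By the choice of $M$, some typical point is not exceptional in Lemma 4.5. So there is a route $\varphi_1,\dots,\varphi_n$ whose patterns are $c$-juntas.

Define $x_b[t]=\varphi_t(b)[t]$ and $S_t(b,b')=S_t(\varphi_t(b),\varphi_t(b'))$ for $t\ge1$. By Lemma 4.1(2), the columns are $c$-juntas, and $S_{t-1}(b,b')$ can equally be computed from $\varphi_t$. Condition (1) now follows from Lemma 4.1(1). This is a simple chain of dimension $N$, a contradiction. Hence $H(n)<M^J=O(n^{\kappa J})$. ∎

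## 5 Deciding polynomial convergence

We show that simple chains force fast growth, and that their existence in all dimensions is decidable.

### 5.1 Shortening a Simple Chain

**Lemma 5.1.** *There is a computable $C$ such that, if a simple chain of dimension $N$ exists, then one exists on words of length at most $C(N+1)^c$.*

*Proof.* A junta is given by its set $\Lambda$ and a table of bounded size. So there are at most $C(N+1)^c$ possible functions $S_t$. If $S_t=S_{t'}$ with $1\le t<t'$, delete positions $t+1,\dots,t'$ from every word. ∎

### 5.2 Simple Chains as Flows

**Lemma 5.2.** *It is decidable whether simple chains exist in arbitrarily large dimensions.*

*Proof.* We separate a column into its table and the location of its coordinates.

A *template* with $k\le c$ marks consists of a letter-valued function on $\{0,1\}^k$ and a $2^Q$-valued function on $\{0,1\}^k\times\{0,1\}^k\times\{0,\dots,2k\}$. The numbers $0,\dots,2k$ are its *zones*, and the odd zones are its *marks*. A *placement* is a nondecreasing map from $[N]$ to the zones that uses each mark at most once.

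A template and a placement define a column. Supply the bits at the marks, reading $0$ at an unused mark, and supply the zone of the first differing coordinate. Every $c$-junta column arises in this way with all marks used. Conversely, every column arising in this way is a $c$-junta: for each mark, put into $\Lambda$ the first coordinate placed at or after it, if there is one.

A *link* consists of two templates and a set $Z$ of pairs of their zones that is linearly ordered componentwise. Two placements of $[N]$ *obey* the link if every coordinate has its pair of zones in $Z$. The link is *valid* if (1) holds between the two columns for all $N$ and all placements that obey it.

A violation of (1) persists if we keep only the marked coordinates and the first differing coordinate. Validity can therefore be checked with $N\le2c+1$.

A *scheme* is a nonempty sequence of valid links in which consecutive links share a template. Its first template must have the constant set $\{q_0\}$, and its last the constant set $\mathit{Acc}$. Schemes form a regular language. Each scheme defines a layered network whose vertices are zones and whose edges are the pairs in the links. Marks have capacity one, and everything else has infinite capacity.

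We claim that a simple chain of dimension $N\ge1$ exists exactly when some scheme carries an integer flow of value $N$ from its first layer to its last.

Given a flow, list its $N$ units in each layer in increasing order of zone. This gives placements. They obey the links because each $Z$ is linearly ordered. The resulting columns form a simple chain.

Conversely, given a simple chain, choose templates with all marks used, and let each $Z$ consist of the pairs of zones that occur. Suppose that some placements obeying $Z$ violate (1) at a pair $b<b'$. Keep only the marked coordinates and the first differing one. These have distinct pairs of zones. Map each to an original coordinate with the same pair; this map preserves order. Copy their bits, and set all other original coordinates to $0$ in both vectors. The bits at all marks and the zones of the first difference are unchanged. So the original chain violates (1), which is impossible. Hence the links are valid, and the original coordinates form a flow of value $N$. This proves the claim.

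Every path through a network meets a mark. Otherwise, a unit flow along it would give a simple chain of dimension one with $x_0=x_1$, contradicting irreflexivity. By the max-flow min-cut theorem, the maximum flow is the least number of marks whose deletion disconnects the first layer from the last.

A weighted automaton computes this minimum. It reads the scheme, guesses the deleted marks, pays one for each, and tracks the set of reachable zones. Hashiguchi's theorem decides whether the minimum is bounded. ∎

**Theorem 5.3.** *There is an algorithm that, given a regular ranking, returns either an integer $d$ such that $H(n)=O(n^d)$, or a rational $\varepsilon>0$ such that $H(n)\ge2^{\Omega(n^\varepsilon)}$.*

*Proof.* Apply Lemma 5.2. If the dimensions are bounded, search for an $N$ with no simple chain. Each $N$ can be tested by Lemma 5.1. Return the $d$ of Proposition 4.6.

If the dimensions are unbounded, Lemma 5.1 gives $H(C(N+1)^c)\ge2^N-1$ for infinitely many $N$. So $H$ is not polynomially bounded. By Proposition 4.6, simple chains then exist in every dimension, and the inequality holds for all $N$. Return $\varepsilon=1/c$. ∎

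For a ranking of an abstracted array system, the first outcome is a polynomial bound on the concrete convergence time. The second outcome says that this ranking certifies no such bound. If the exact reachability relation is available, both outcomes describe the system itself.

**Corollary 5.4.** *Suppose that a length-preserving system $T$ is given by automata for its initial words and its transitive closure $T^+$. It is decidable whether its runs from initial words of length at most $n$ have polynomially bounded length. If they do not, there is an infinite run, or the longest runs have length at least $2^{\Omega(n^\varepsilon)}$ for some $\varepsilon>0$.*

*Proof.* Restrict $T^+$ to the regular set of reachable words. If it relates some word to itself, which is decidable, there is an infinite run. Otherwise it is a regular ranking. Every run is a chain, and every chain is a subsequence of a run. Apply Theorem 5.3. ∎

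## 6 Degrees of regular rankings

We now determine which polynomial degrees occur. We first turn a machine into a transitive relation, and then construct machines whose running time survives this translation.

### 6.1 Segmented Runs

Let $T$ be a regular relation over an alphabet $\Gamma$ with distinguished letters $\mathsf a$ and $\mathsf z$. Let $\sim$ be a congruence of finite index on $\Gamma^+$.

An *$h$-segmented run of length $n\ge1$* consists of nonempty words $u_{t,j},v_{t,j}$, for $t\in[n]$ and $j\in[h]$, such that:

- $|u_{t,j}|=|v_{t,j}|$ and $(u_{t,1}\cdots u_{t,h},\ v_{t,1}\cdots v_{t,h})\in T$;
- $v_{t,j}\sim u_{t+1,j}$ for $t<n$;
- $u_{1,j}\in\mathsf a^+$ and $v_{n,j}\in\mathsf z^+$.

Thus the tape is divided into $h$ segments, and between steps each segment may be replaced by an equivalent one.

**Lemma 6.1.** *One can compute a transitive regular relation that, for all $h,n\ge1$, has a chain of length $h$ on words of length $n$ if and only if there is an $h$-segmented run of length $n$.*

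*Proof.* Take a nondeterministic automaton for $T$ on nonempty words, with one initial state $\iota$ and one final state $f$. Let $x,y$ be words of length $n\ge1$ over its states. Put $xRy$ if there are nonempty words $u_t,v_t$ such that the automaton can read $(u_t,v_t)$ from $x[t]$ to $y[t]$, with $v_t\sim u_{t+1}$, $u_1\in\mathsf a^+$ and $v_n\in\mathsf z^+$.

The relation $R$ is effectively regular, since an automaton can guess the classes of the $v_t$. It is transitive, since witnesses can be concatenated at each $t$. An $h$-segmented run of length $n$ exists exactly when there is an $R$-chain of length $h$ from $\iota^n$ to $f^n$: the words of the chain list the states at the segment boundaries.

Restrict $R$ to the words that lie between $\iota^n$ and $f^n$ in its reflexive closure. By transitivity, the endpoints of any chain in this restriction can be replaced by $\iota^n$ and $f^n$. ∎

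### 6.2 The Reversible Pebble Game

Bennett's game [Ben89] is played on positions $1,\dots,h$. A *move* adds or removes a pebble at position $i$, provided that $i=1$ or position $i-1$ is pebbled. A *pebbling of $h$* is a sequence $\emptyset=X_0,X_1,\dots,X_m=\{h\}$ of sets connected by moves.

For $F:\mathbb N\to[1,\infty]$, let $P_F(h)$ be the least value of $\sum_{t=1}^mF(|X_t|)$ over all pebblings of $h$. Every position must be pebbled at some time, so $P_F(h)\ge h$.

**Lemma 6.2.** *Cut the line into nonempty segments, and call a segment pebbled if it contains a pebble. A move either preserves the set of pebbled segments or changes it by a move.*

*Proof.* Suppose that a move at $i$ changes the status of its segment. Then that segment has no other pebble. So either $i=1$, or the pebble at $i-1$ lies in the preceding segment. ∎

Write $W_r$ for $P_F$ when $F(k)=r^k$.

**Lemma 6.3.** *There is a continuous function $e$ on $[2,\infty)$ with $W_r(h)=h^{e(r)+o(1)}$ and $e(3)<4$. For every limit-computable $\alpha>3$, there is a limit-computable $r>2$ with $e(r)=\alpha$.*

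*Proof.* By Lemma 6.2, $W_r$ is nondecreasing. We claim that $W_r(gh)\le W_r(g)W_r(h)$.

Simulate an optimal pebbling $(X_t)$ of $g$ on the multiples of $h$. To add or remove the pebble at $ih$, run an optimal pebbling of $h$, forwards or backwards, on the $i$-th block. Reversal does not increase its cost. So the $t$-th simulated move costs at most $r^{|X_t|}W_r(h)$, which proves the claim.

It follows that $W_r(h)\le W_r(g)^{\lceil\log_gh\rceil}$ for $g,h\ge2$. Therefore
$$e(r):=\lim_{h\to\infty}\frac{\log W_r(h)}{\log h}=\inf_{g\ge2}\frac{\log W_r(g)}{\log g}.$$

The pebbling $\emptyset,\{1\},\{1,2\},\{2\}$ gives $e(r)\le\log_2(r^2+2r)$. Thus $e(2)\le3$ and $e(3)<4$. Every pebbling of $h$ uses more than $\log_2h$ pebbles at some time, so $e(r)\ge\log_2r$. For $\eta\ge1$ we have $W_r\le W_{r^\eta}\le W_r^\eta$. Hence $e(r)\le e(r^\eta)\le\eta\,e(r)$, and $e$ is continuous.

For rational $r$, the value $W_r(g)$ is the length of a shortest path in a finite graph. The infimum $e(r)$ can therefore be computed, uniformly in $r$, with the halting oracle.

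If $e(r)=\alpha$ for a rational $r$, we are done. Otherwise the oracle decides, for each rational $r\ge2$, whether $e(r)<\alpha$ or $e(r)>\alpha$. Bisection of $[2,2^{\lceil\alpha\rceil+1}]$ then computes a solution relative to the oracle. Every solution exceeds $2$, because $e(2)<\alpha$. ∎

### 6.3 Pebbling with Audits

A *timer* is a deterministic Turing machine that starts on $b\ge1$ blank cells, can sense both ends, and never leaves these cells. Let $G(b)\in\mathbb N\cup\{\infty\}$ be its running time, and put $G(0)=0$.

A timer run directly on a segmented tape can be corrupted by replacements. We therefore run it on every subset of the pebbles. Some subsets will have at most one cell in each segment, and on these the computation is exact.

**Proposition 6.4.** *From a timer one can compute a regular ranking such that, for all $h\ge1$,*
$$\mathrm{len}(h)=2+P_F(h),\qquad\text{where}\quad F(k)=1+\sum_{b=0}^k\binom kb\big(G(b)+1\big).$$

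*Proof.* Apart from $\mathsf a$ and $\mathsf z$, a letter records a mode, *play* or *audit*, and whether its cell is pebbled. In audit mode, a pebbled cell may be *selected*. It then holds one cell of a timer configuration, possibly including the head and control state.

The relation $T$ has steps only from $\mathsf a^+$ and from tapes of uniform mode whose selected cells, if any, spell a timer configuration. A tape is *idle* if no cell is selected or the timer has halted. The steps are as follows.

- **Start.** Turn a tape in $\mathsf a^+$ into an unpebbled tape in play mode.
- **Move.** In play mode, make a pebble move and enter audit mode with no cell selected.
- **Tick.** In audit mode, if the tape is not idle, perform one timer step.
- **Next.** In audit mode, if the tape is idle and has an unselected pebble, select the leftmost one. Unselect all cells to its left, and write the initial timer configuration on the selected cells.
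- **Close.** In audit mode, if the tape is idle and all pebbles are selected, unselect them and enter play mode.
- **Finish.** In play mode, if only the last cell is pebbled, overwrite the tape with $\mathsf z$.

This relation is regular. Put $u\sim v$ if $u$ and $v$ contain the same set of letters, and their subsequences of selected cells are equal or both have length at least two. This is a congruence of finite index. We show that the shortest $h$-segmented run has length $2+P_F(h)$.

Call a Move, together with the steps up to and including the next Close, a *round*. On $h$ one-cell segments without replacements, Next enumerates the subsets of the pebbles as a binary counter. A round with $k$ pebbles then takes exactly $F(k)$ steps. This gives the upper bound.

For the lower bound, take any $h$-segmented run. Replacements preserve the mode and the set of pebbled segments. So the run consists of Start, some rounds, and Finish. By Lemma 6.2, its sets of pebbled segments form a pebbling of $h$ once consecutive repetitions are removed. It suffices to show that a round whose Move leaves a set $X$ of segments pebbled takes at least $F(|X|)$ steps.

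For $V\subseteq X$, call the tape *$V$-fresh* if each segment in $V$ has exactly one selected cell, no other segment has any, and the selected cells spell the initial timer configuration. We claim that every $V$ has a Move or Next step in the round whose result is $V$-fresh.

For $V=\emptyset$, take the Move. Otherwise let $j=\min V$ and, by induction, start from a $(V\setminus\{j\})$-fresh tape. Segment $j$ has a pebble but no selected cell. Before the round can close, some Next must therefore select a cell in a segment numbered at least $j$. Take the first such step.

Until that step, every segment numbered at least $j$ keeps its number of selected cells, because $\sim$ preserves the counts zero and one. So segment $j$ still has an unselected pebble, and the step selects a cell in segment $j$. It also unselects everything in earlier segments. Its result is $V$-fresh, which proves the claim.

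After a $V$-fresh tape, replacements preserve the timer configuration, since each segment holds at most one of its cells. Exactly $G(|V|)$ Ticks follow, and then a Next or Close. These stretches are disjoint for different $V$. Adding the Move gives at least $F(|X|)$ steps.

Apply Lemma 6.1. The resulting relation is irreflexive: a word related to itself would give chains of all lengths at one word length, whereas $P_F(h)\ge h$. ∎

### 6.4 The Possible Degrees

**Theorem 6.5.** *For a real $\beta\ge0$, there is a regular ranking with $H(n)=n^{\beta+o(1)}$ if and only if $\beta$ is limit-computable.*

*Proof.* The function $H$ is computable, so the limit of $\log H(n)/\log n$ is limit-computable whenever it exists.

For the converse, a ranking of constant positive height handles $\beta=0$. Let $\beta>0$, and choose an integer $k$ with $\alpha=k/\beta>3$. Lemma 6.3 gives a limit-computable $r>2$ with $e(r)=\alpha$. Take a bounded computable sequence of nonnegative rationals converging to $\log_2(r-1)$.

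On $b$ cells, let the timer run the enumeration of this sequence for $b$ steps. Let $a$ be the last value produced, or $0$ if there is none. The timer then counts in binary to $2^{\lfloor ab\rfloor}$. This takes linear space, so it fits on $b$ cells over a suitable alphabet. Its running time is within polynomial factors of $2^{ab}$. Hence $G(b)=(r-1)^{b+o(b)}$.

For any $2\le r_1<r<r_2$, the binomial theorem gives $F(j)=\Omega(r_1^j)$ and $F(j)=O(r_2^j)$. So $P_F$ lies between constant multiples of $W_{r_1}$ and $W_{r_2}$. By continuity of $e$, the ranking of Proposition 6.4 has $\mathrm{len}(h)=h^{\alpha+o(1)}$. Its height is $n^{1/\alpha+o(1)}$, and its $k$-th power has height $n^{\beta+o(1)}$. ∎

**Theorem 6.6.** *Fix an integer $d\ge1$. From a Turing machine one can compute a regular ranking of polynomially bounded height such that $H$ is bounded if the machine halts on the empty input, and $H(n)=\Omega(n^d)$ otherwise.*

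*Proof.* On $b$ cells, let the timer simulate the machine for $b$ steps. It loops forever if the machine has halted, and stops otherwise. Apply Proposition 6.4. In either case $H(n)\le n$.

If the machine halts, then $F(k)=\infty$ for all large $k$. Since pebbling $h$ needs more than $\log_2h$ pebbles, $H$ is bounded.

Otherwise $G$ is polynomially bounded, so $F(k)=O(3^k)$. Since $e(3)<4$, we obtain $H(n)=\Omega(n^{1/4})$. The $4d$-th power of the ranking is as required. ∎

Thus no algorithm can return a valid exponent that is bounded by a function of the optimal one. Moreover, a regular ranking is an automatic well-founded partial order, and its ordinal height is $\omega$ exactly when $H$ is unbounded. So ordinal heights of such orders are not computable.

Both theorems apply to simple programs in the guarded command language of [HL24].

**Corollary 6.7.** *Consider terminating programs with one finite-valued array, one pointer, finite control and quantifier-free guards, given with a regular reachability relation. Their worst-case running times include $n^{\gamma+o(1)}$ for every limit-computable $\gamma\ge1$. For each $d\ge2$, no algorithm distinguishes running time $O(n)$ from $\Omega(n^d)$.*

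*Proof.* Pad a ranking with trailing blanks, so that words of length exactly $n$ carry a chain of length $H(n)$. Take a complete deterministic automaton for it. Start with $p=1$, $pc=q_0$ and an arbitrary array. For all states $q$ and letters $u,v$, use the commands
$$pc=q\wedge p\le n\wedge a[p]=u\ \rhd\ a[p]:=v,\ p:=p+1,\ pc:=\delta(q,(u,v)),$$
$$pc=q\wedge p=n+1\ \rhd\ p:=1,\ pc:=q_0\qquad(q\in\mathit{Acc}).$$
An accepted pass replaces the array by any larger word, and a rejected pass ends the run. So the longest run has $(n+1)H(n)+n$ steps.

Any path either stays within one pass, or finishes a pass, makes some complete passes, and begins another. By transitivity, complete passes realize exactly the reflexive closure of the ranking. The reachability relation is therefore effectively regular. Apply Theorems 6.5 and 6.6. ∎

## 7 Related work

Regular rankings are among the certificates synthesized by Lin and Rümmer [LR16], whose tool Hong and Lin [HL24] apply to abstractions of array systems. To and Libkin [TL08] decide recurrent reachability from a regular reachability relation. Bergsträßer et al. [BGLZ22] study infinite cliques in automatic relations, and Esparza and Krasotin [EK25] classify sure and almost-sure properties under the assumption of To and Libkin. Corollary 5.4 adds a quantitative property under that assumption, for length-preserving systems. First-order rankings [LEPS26] offer a different route to liveness proofs.

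The closest quantitative results concern size-change abstraction [CDZ14] and vector addition systems with states [Zul20]. Regular languages have polynomial growth of integer degree or exponential growth [SYZS92], which settles rankings that linearly order the words of each length. Mestel [Mes19] proves a dichotomy for antichains under lexicographic partial orders. Khoussainov and Minnes [KM09] show that automatic well-founded partial orders have height below $\omega^\omega$, and the height is computable when the order is linear [KRS05]. We know of no published result on the growth of chains in arbitrary automatic partial orders.

Several ingredients of our proofs come from elsewhere. Reading a sequence of transductions by columns is standard in regular model checking [JN00]. The passage from flows to cuts to a boundedness problem in Lemma 5.2 follows Colcombet, Fijalkow and Ohlmann's treatment of the sequential flow problem [CFO21]. Segmented runs resemble array segmentation in abstract interpretation [CCL11]. The recursive pebbling in Lemma 6.3 is Bennett's [Ben89]. Characterizations of growth rates by classes of computable reals are known for multidimensional subshifts [HM10, Mey11], where no transitivity requirement is imposed.

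## 8 Concluding remarks

Given a regular ranking, one can decide whether it certifies polynomial convergence and, if so, compute a polynomial bound. The optimal degree can be any nonnegative limit-computable real and cannot be computed.

Several questions remain. First, the constant $c$ in our algorithm grows nonelementarily with the automaton, and we do not know the complexity of the decision problem. Second, we do not know whether growth $2^{\Omega(n)}$ is decidable, or which exponents occur in growth $2^{\Theta(n^\varepsilon)}$. Lastly, our algorithm analyses a ranking that has already been found. A system may have some rankings of polynomial height and others of exponential height, so it would be useful to guide the synthesis of rankings and indexed predicates towards the former.

## References

[Ben89] C. H. Bennett. Time/space trade-offs for reversible computation. *SIAM J. Comput.* 18, 1989.

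[BGLZ22] P. Bergsträßer, M. Ganardi, A. W. Lin, G. Zetzsche. Ramsey quantifiers over automatic structures: complexity and applications to verification. *LICS*, 2022.

[BJNT00] A. Bouajjani, B. Jonsson, M. Nilsson, T. Touili. Regular model checking. *CAV*, 2000.

[CCL11] P. Cousot, R. Cousot, F. Logozzo. A parametric segmentation functor for fully automatic and scalable array content analysis. *POPL*, 2011.

[CDG01] F. Chung, P. Diaconis, R. Graham. Combinatorics for the East model. *Adv. Appl. Math.* 27, 2001.

[CDZ14] T. Colcombet, L. Daviaud, F. Zuleger. Size-change abstraction and max-plus automata. *MFCS*, 2014.

[CFO21] T. Colcombet, N. Fijalkow, P. Ohlmann. Controlling a random population. *Log. Methods Comput. Sci.* 17, 2021.

[EK25] J. Esparza, V. Krasotin. Regular model checking for systems with effectively regular reachability relation. arXiv:2506.18833, 2025.

[Has82] K. Hashiguchi. Limitedness theorem on finite automata with distance functions. *J. Comput. Syst. Sci.* 24, 1982.

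[HL24] C.-D. Hong, A. W. Lin. Regular abstractions for array systems. *Proc. ACM Program. Lang.* 8 (POPL), 2024. arXiv:2401.02618.

[HM10] M. Hochman, T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Ann. Math.* 171, 2010.

[Ho99] C.-K. Ho. Relatively recursive reals and real functions. *Theor. Comput. Sci.* 210, 1999.

[JN00] B. Jonsson, M. Nilsson. Transitive closures of regular relations for verifying infinite-state systems. *TACAS*, 2000.

[KM09] B. Khoussainov, M. Minnes. Model-theoretic complexity of automatic structures. *Ann. Pure Appl. Logic* 161, 2009. arXiv:0809.3425.

[KRS05] B. Khoussainov, S. Rubin, F. Stephan. Automatic linear orders and trees. *ACM Trans. Comput. Log.* 6, 2005.

[LEPS26] R. Lotan, N. Elad, O. Padon, S. Shoham. Verifying first-order temporal properties of infinite-state systems via timers and rankings. arXiv:2601.13325, 2026.

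[LR16] A. W. Lin, P. Rümmer. Liveness of randomised parameterised systems under arbitrary schedulers. *CAV*, 2016.

[LTV98] M. Li, J. Tromp, P. Vitányi. Reversible simulation of irreversible computation. *Physica D* 120, 1998.

[Mes19] D. Mestel. Widths of regular and context-free languages. *FSTTCS*, 2019.

[Mey11] T. Meyerovitch. Growth-type invariants for $\mathbb Z^d$ subshifts of finite type and arithmetical classes of real numbers. *Invent. Math.* 184, 2011.

[Sho59] J. R. Shoenfield. On degrees of unsolvability. *Ann. Math.* 69, 1959.

[Sim90] I. Simon. Factorization forests of finite height. *Theor. Comput. Sci.* 72, 1990.

[SYZS92] A. Szilard, S. Yu, K. Zhang, J. Shallit. Characterizing regular languages with polynomial densities. *MFCS*, 1992.

[TL08] A. W. To, L. Libkin. Recurrent reachability analysis in regular model checking. *LPAR*, 2008.

[Zul20] F. Zuleger. The polynomial complexity of vector addition systems with states. *FoSSaCS*, 2020.
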